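\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}

\title{\bf Robust Zero-Sum Stochastic Linear-Quadratic Stackelberg Differential Game: The Critical Attenuation Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
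\maketitle

\noindent{\bf Abstract:} This paper studies how the existence of a robust Stackelberg equilibrium depends on the two attenuation parameters, $\alpha$ for the follower and $\gamma$ for the leader, in the zero-sum stochastic linear-quadratic game of Xiang and Shi. The follower's nominal problem is assumed uniformly convex, and both worst-case disturbance problems are assumed uniformly definite. For each $\alpha$ at which some $\gamma$ makes the leader's problem uniformly concave, a critical value of $\gamma$ separates unique solvability from infinite value. For equal penalty weights, and positive semidefinite weights on the state and the follower's control, we find the best possible bounds on the slope of this critical curve. They depend on the system only through its disturbance gain. The curve can slope either way, so in general there is no critical value of $\alpha$, in contrast with $H_\infty$ control. For fixed $\gamma$ and bounded time-dependent coefficients, the sets of $\alpha$ at which an equilibrium exists are exactly the $F_\sigma$ sets. In one game with two state variables, an equilibrium exists if and only if $\alpha$ is rational.

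\vspace{2mm}
\noindent{\bf Keywords:} Stackelberg differential game, model uncertainty, soft constraint, attenuation parameter, open-loop solvability

\section{Introduction}

In the hierarchical games of von Stackelberg \cite{Stackelberg34}, a leader commits to a control and a follower answers it. The {\it stochastic linear-quadratic} (SLQ) theory of these games goes back to Bagchi and Ba\c{s}ar \cite{BB81} and Yong \cite{Yong02}. In the zero-sum case, Sun et al. \cite{SWW23} constructed the equilibrium when the follower's problem is uniformly convex and the leader's problem is uniformly concave.

Model uncertainty is often treated by a soft constraint: an adversary perturbs the drift and pays a quadratic penalty, scaled by an {\it attenuation parameter}. See van den Broek et al. \cite{BES03} for Nash games, Huang and Huang \cite{HH17} for mean field games, and Huang et al. \cite{HWW22} for Stackelberg games. Xiang and Shi \cite{XS24} introduced a zero-sum SLQ Stackelberg game in which each player has an adversary of his or her own, with parameters $\alpha$ and $\gamma$. They obtained the equilibrium in feedback form, assuming that the leader's problem is concave and that certain Riccati equations are solvable. They did not ask for which $(\alpha,\gamma)$ an equilibrium exists.

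In $H_\infty$ control the corresponding answer is classical: the feasible attenuation parameters form a half-line, whose endpoint can be found by bisection (Ba\c{s}ar and Bernhard \cite{BB95}). Xiang and Shi \cite{XS25,XS26} recently studied such thresholds for problems with a single adversary. For Nash games with one robustness parameter per player, Velasevic et al. \cite{VLM26} gave sufficient conditions on the parameters for a unique equilibrium. We know of no earlier description of the solvability region of the game in \cite{XS24}.

One might expect a threshold here too. A more cautious follower seems to move further from his nominal best response, and in a zero-sum game the leader collects what he gives up. However, the leader evaluates the follower's control in her own worst-case model, where it is not optimal, so no comparison principle is available. In this paper we show that the threshold can fail, and we determine what replaces it. Put $\theta=2/\alpha$ and $\eta=2/\gamma$, so that larger values mean more caution. We assume that the follower's nominal problem is uniformly convex, and work in the rectangle $\theta<\theta_0$, $\eta<\eta_0$ in which both adversaries' problems are uniformly definite. The results are the following.

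$\bullet$ There is a {\it critical curve} $\eta^*(\theta)$. Above it the equilibrium exists and is unique. Below it the leader's value is infinite, provided $\eta^*(\theta)<\eta_0$. The curve is locally Lipschitz inside the rectangle. The weights may be indefinite (Theorem \ref{thm-curve}).

$\bullet$ Suppose that the two penalties have the same weight matrix, and that the weights on the state and on the follower's control are positive semidefinite. Then, inside the rectangle,
\begin{equation}\label{intro}
-\frac{y^3}{8(4+3y)}\leqslant\frac{\dd\eta^*}{\dd\theta}\leqslant2y(1+y),\qquad y=\frac{\theta+\eta^*(\theta)}{\theta_0-\theta},
\end{equation}
for all dimensions, horizons and coefficients (Theorem \ref{thm-slope}). Neither bound can be improved at any point (Theorem \ref{thm-sharp}). Thus monotonicity in $\alpha$ can fail, but only at third order in $y$.

$\bullet$ Suppose that the follower acts only on the drift, with constant input matrix $B_1$ and constant weight $R_1>0$, and that both penalties have the same constant weight $R_0$. Then uniform concavity has a threshold in $\alpha$ for all choices of the other coefficients if and only if $B_1R_1^{-1}B_1^\top$ is a multiple of $R_0^{-1}$ (Theorem \ref{thm-match}).

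$\bullet$ For fixed $\gamma$, the set of $\alpha$ with an equilibrium and the set of $\alpha$ with finite value are nested $F_\sigma$ sets. Every nested pair of $F_\sigma$ subsets of a half-line $(\alpha_0,\infty)$, $\alpha_0>0$, occurs in a game with two state variables, scalar controls and time-dependent coefficients (Theorem \ref{thm-sets}).

We use the Hilbert space formulation of SLQ problems from \cite{MY06,SLY16}. The lower bound in (\ref{intro}) is an estimate for the Jordan product of two positive operators. It is in the spirit of Strang \cite{Strang62} and of the Kantorovich-type bounds for least squares with a wrong inner product (Cleveland \cite{Cleveland71}), with the extra feature that one factor is controlled by the other. Lemma \ref{lem-cover} borrows the classical idea of making a potential infinite on a prescribed $G_\delta$ set (Choquet \cite{Choquet59}).

Section 2 formulates the game, and Section 3 treats the follower. Section 4 constructs the critical curve and bounds its slope. Section 5 solves a class of games explicitly and uses it to prove the converse results. Section 6 contains closing remarks.

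\section{Preliminaries and problem formulation}

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\mathbb F$, and fix $T>0$. By $L^2_{\mathbb F}(0,T;\R^k)$ we denote the space of progressively measurable square integrable processes, and $\cU_i:=L^2_{\mathbb F}(0,T;\R^{m_i})$. For a symmetric matrix or self-adjoint operator $M$ we write $M[z]:=\langle Mz,z\rangle$. The notation $M\gg0$ means $M\geqslant\delta I$ for some $\delta>0$, and $M\ll0$ means $-M\gg0$.

The follower chooses $u\in\cU_1$ and the leader chooses $v\in\cU_2$. For a disturbance $f\in L^2_{\mathbb F}(0,T;\R^n)$, the state satisfies
\begin{equation}\label{state}
\left\{\begin{aligned}
\dd x&=[Ax+B_1u+B_2v+f]\dd t+[Cx+D_1u+D_2v+\sigma]\dd W,\\
x(0)&=\xi\in\R^n,
\end{aligned}\right.
\end{equation}
and the follower pays the leader
\begin{equation}\label{cost}
J(u,v,f)=\E\bigg\{\int_0^T\big(Q[x]+R_1[u]+R_2[v]\big)\dd t+G[x(T)]\bigg\}.
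\end{equation}
We write $J^0$ for $J$ when $\xi=0$ and $\sigma=0$. The disturbance is $f=f_1+f_2$. The leader knows $f_1\in L^2_{\mathbb F}(0,T;\R^n)$, and the follower knows neither part. The following assumptions will be used.

{\bf(A1)} The coefficients and weights in (\ref{state})--(\ref{cost}) are deterministic, measurable and bounded, and the weights are symmetric.

{\bf(A2)} The penalty weights $R_0(\cdot),\hat R_0(\cdot)$ are bounded measurable functions with values in the symmetric $n\times n$ matrices, and $R_0,\hat R_0\gg0$.

{\bf(A3)} For some $\delta>0$, $J^0(u,0,0)\geqslant\delta\|u\|^2$ for all $u\in\cU_1$.

Let $\cH$ be $L^2_{\mathbb F}(0,T;\R^n)$ with the inner product $\E\int_0^T\langle R_0f,g\rangle\dd t$. Multiplication by $R_0^{-1}\hat R_0$ is a self-adjoint operator $S\gg0$ on $\cH$. With $\theta=2/\alpha$ and $\eta=2/\gamma$, the two problems of \cite{XS24} read as follows.

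Problem {\bf(Inf-Sup)}: Given $v$, find $u_\theta(v)\in\cU_1$ minimizing
$$
u\mapsto\sup_{f\in\cH}\big\{J(u,v,f)-\theta^{-1}\|f\|^2\big\}.
$$

Problem {\bf(Sup-Inf)}: Find $\bar v\in\cU_2$ maximizing
$$
\Phi(\theta,\eta;v):=\inf_{f_2\in\cH}\big\{J(u_\theta(v),v,f_1+f_2)+\eta^{-1}S[f_2]\big\}.
$$

By the standard estimate for (\ref{state}), $J$ is a continuous quadratic polynomial. Hence there are bounded operators $K=K^*$ on $\cH$, $\cR=\cR^*$ on $\cU_1$ and $L:\cU_1\to\cH$, and a continuous affine map $\pi(u,v)=Lu+\pi(0,v)$, such that
\begin{equation}\label{rep}
\begin{aligned}
J(u,v,f)&=J(u,v,0)+2\langle\pi(u,v),f\rangle+K[f],\\
J^0(u,0,f)&=\cR[u]+2\langle Lu,f\rangle+K[f].
\end{aligned}
\end{equation}
Assumption (A3) says that $\cR\gg0$. Define
$$
\theta_0:=\sup\{\theta>0:I-\theta K\gg0\},\qquad\eta_0:=\sup\{\eta>0:S+\eta K\gg0\},
$$
and put $\alpha_0:=2/\theta_0$, $\gamma_0:=2/\eta_0$. We call $\alpha_0$ the {\it disturbance gain}. The two inner problems are uniformly concave and uniformly convex, respectively, exactly on
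$$
\cD:=(0,\theta_0)\times(0,\eta_0),
$$
that is, for $\alpha>\alpha_0$ and $\gamma>\gamma_0$. All parameters of the game are taken in this range.

\begin{mydef}
If $\bar v$ solves Problem {\bf(Sup-Inf)}, then $(u_\theta(\bar v),\bar v)$ is a \emph{robust Stackelberg equilibrium}. The leader's \emph{value} is $V(\theta,\eta):=\sup_v\Phi(\theta,\eta;v)$. The game is \emph{well-posed} at $(\theta,\eta)$ if $\Phi(\theta,\eta;\cdot)$ is uniformly concave.
\end{mydef}

\section{Robust response of the follower}

For $0<\theta<\theta_0$, set
\begin{equation}\label{ops}
M_\theta:=(I-\theta K)^{-1},\quad K_\theta:=KM_\theta,\quad\cR_\theta:=\cR+\theta L^*M_\theta L,\quad\Pi_\theta:=L\cR_\theta^{-1}L^*.
\end{equation}
Then $M_\theta=I+\theta K_\theta\gg0$, $\cR_\theta\geqslant\cR\gg0$ and $\Pi_\theta\geqslant0$.

\begin{mypro}\label{prop-follower}
Let (A1)--(A3) hold. Problem {\bf(Inf-Sup)} has a unique solution $u_\theta(v)$. It is a continuous affine function of $v$, whose coefficients are smooth in $\theta$ in the norm topology. With $\pi=\pi(u_\theta(v),v)$,
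\begin{equation}\label{foc}
\tfrac12\nabla_uJ(u_\theta(v),v,0)+\theta L^*M_\theta\pi=0,\qquad
\partial_\theta u_\theta(v)=-\cR_\theta^{-1}L^*M_\theta^2\pi.
\end{equation}
\end{mypro}

\begin{proof}
By (\ref{rep}), the supremum over $f$ equals $J(u,v,0)+\theta M_\theta[\pi(u,v)]$. Its quadratic part in $u$ is $\cR_\theta[u]$. So there is a unique minimizer, determined by the first equation in (\ref{foc}). Solving that equation with $\cR_\theta^{-1}$ gives the stated dependence on $v$ and $\theta$. Differentiating it, and using $\partial_\theta(\theta M_\theta)=M_\theta^2$, gives the second equation.
\end{proof}

For the sharp estimates we need one more assumption.

{\bf(A4)} $\hat R_0=R_0$, and $J^0(u,0,f)\geqslant0$ for all $(u,f)\in\cU_1\times\cH$.

\begin{Remark}
The second condition holds if $Q,G,R_1\geqslant0$. It does not restrict $R_2$. The first condition covers proportional penalty weights, after rescaling $\gamma$. Under (A4) we have $K\geqslant0$, $\theta_0=1/\|K\|$ and $\eta_0=\infty$.
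\end{Remark}

\begin{mylem}\label{lem-dom}
Let (A1)--(A4) hold. Then $0\leqslant M_\theta\Pi_\theta M_\theta\leqslant K_\theta$.
\end{mylem}

\begin{proof}
Since $M_\theta=I+\theta KM_\theta$, for $u\in\cU_1$ and $g\in\cH$ we have
$$
\cR_\theta[u]-2\langle M_\theta Lu,g\rangle+K_\theta[g]=J^0(u,0,-g)+\theta M_\theta[Lu-Kg]\geqslant0.
$$
Take $u=\cR_\theta^{-1}L^*M_\theta g$.
\end{proof}

\section{Critical attenuation curve for the leader}

Put $\Lambda_\eta:=\eta(S+\eta K)^{-1}$. Minimizing over $f_2$ gives
\begin{equation}\label{Phi}
\Phi(\theta,\eta;v)=J(u_\theta(v),v,f_1)-\Lambda_\eta\big[\pi(u_\theta(v),v)+Kf_1\big]
=H[v]+2\langle h,v\rangle+h_0.
\end{equation}
Here $H=H^*$, $h$ and $h_0$ are smooth in norm as functions of $(\theta,\eta)\in\cD$. The operator $H$ does not depend on $(\xi,\sigma,f_1)$, and $\Phi=H[v]$ when these data vanish.

The game is well-posed on the open set $\cW:=\{(\theta,\eta)\in\cD:H\ll0\}$. There it has a unique equilibrium for all $(\xi,\sigma,f_1)$. If $H\leqslant0$ fails, then $V=+\infty$ for all $(\xi,\sigma,f_1)$.

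\begin{mypro}\label{prop-der}
Let (A1)--(A3) hold and $f_1=0$. Put $\pi=\pi(u_\theta(v),v)$ and $q=(S+\eta K)^{-1}\pi$. Then
\begin{equation}\label{der}
\partial_\eta\Phi=-S[q],\qquad
\partial_\theta\Phi=2\big\langle(\theta M_\theta+\Lambda_\eta)\pi,\Pi_\theta M_\theta^2\pi\big\rangle.
\end{equation}
If $\hat R_0=R_0$, then
\begin{equation}\label{der2}
\partial_\eta\Phi=-\|q\|^2,\qquad\partial_\theta\Phi=2\langle q,\Gamma(I+Y)q\rangle,
\end{equation}
where $Y:=(\theta+\eta)K_\theta$ and $\Gamma:=(\theta+\eta)M_\theta\Pi_\theta M_\theta$. Moreover, $I+Y=M_\theta(I+\eta K)\gg0$ in this case.
\end{mypro}

\begin{proof}
The first formula follows from $\partial_\eta\Lambda_\eta=(S+\eta K)^{-1}S(S+\eta K)^{-1}$. By (\ref{foc}), the gradient of $u\mapsto J(u,v,0)-\Lambda_\eta[\pi(u,v)]$ at $u_\theta(v)$ is $-2L^*(\theta M_\theta+\Lambda_\eta)\pi$. Pairing it with $\partial_\theta u_\theta(v)$ gives the second formula.

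If $S=I$, then $M_\theta(I+\eta K)=I+Y$, so that $M_\theta\pi=(I+Y)q$. Also $(\theta M_\theta+\Lambda_\eta)\pi=(\theta+\eta)M_\theta q$. Substitution yields (\ref{der2}).
\end{proof}

\begin{Remark}\label{rem-static}
Propositions \ref{prop-follower} and \ref{prop-der} use only (\ref{rep}) and $\cR,S\gg0$. They therefore hold also for quadratic games on finite-dimensional spaces.
\end{Remark}

\subsection{Existence of the curve}

With the convention $\inf\emptyset=\eta_0$, define
$$
\eta^*(\theta):=\inf\{\eta:(\theta,\eta)\in\cW\},\qquad
\mathcal O:=\{\theta\in(0,\theta_0):0<\eta^*(\theta)<\eta_0\}.
$$

\begin{mythm}\label{thm-curve}
Let (A1)--(A3) hold and $(\theta,\eta)\in\cD$.

(i) If $\eta>\eta^*(\theta)$, the game is well-posed.

(ii) If $\eta<\eta^*(\theta)<\eta_0$, then $V(\theta,\eta)=+\infty$.

(iii) The set $\mathcal O$ is open, and $\eta^*$ is locally Lipschitz on it.
\end{mythm}

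\begin{proof}
For fixed $\theta$, (\ref{Phi}) gives $H(\eta)=H_0-\mathcal P^*\Lambda_\eta\mathcal P$ with bounded operators $H_0,\mathcal P$ independent of $\eta$. As $\partial_\eta\Lambda_\eta\gg0$, $H$ is nonincreasing in $\eta$. This proves (i).

For (ii), choose $\eta<\eta_1<\eta^*(\theta)<\eta_2<\eta_0$. Since $\Lambda_{\eta_1}-\Lambda_\eta\gg0$, there is $\varepsilon\in(0,1)$ with $\Lambda_{\eta_1}-\Lambda_\eta\geqslant\varepsilon(\Lambda_{\eta_2}-\Lambda_\eta)$. Hence
$$
H(\eta_1)\leqslant(1-\varepsilon)H(\eta)+\varepsilon H(\eta_2).
$$
If $H(\eta)\leqslant0$, then $H(\eta_1)\ll0$, which contradicts $\eta_1<\eta^*(\theta)$.

For (iii), let $\bar\theta\in\mathcal O$ and $\bar\eta=\eta^*(\bar\theta)$. By (\ref{der}), there is a constant $c>0$ such that $|\partial_\theta\Phi|\leqslant c\|\pi\|^2$ and $-\partial_\eta\Phi\geqslant c^{-1}\|\pi\|^2$ near $(\bar\theta,\bar\eta)$, for all $v$, when $f_1=0$. So there are $a,b\geqslant0$ for which
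\begin{equation}\label{cone}
a\,\partial_\eta H\leqslant\partial_\theta H\leqslant-b\,\partial_\eta H
\end{equation}
in a neighbourhood of this point. There $H$ is nonincreasing in the directions $(1,b)$ and $(-1,a)$.

Let $\varepsilon,s>0$ be small. Since $(\bar\theta,\bar\eta+\varepsilon)\in\cW$, the points $(\bar\theta+s,\bar\eta+\varepsilon+bs)$ and $(\bar\theta-s,\bar\eta+\varepsilon+as)$ lie in $\cW$. Since $(\bar\theta,\bar\eta-\varepsilon)\notin\cW$, the points $(\bar\theta-s,\bar\eta-\varepsilon-bs)$ and $(\bar\theta+s,\bar\eta-\varepsilon-as)$ do not. Letting $\varepsilon\to0$, we get
\begin{equation}\label{quot}
-a\leqslant\frac{\eta^*(\theta)-\eta^*(\bar\theta)}{\theta-\bar\theta}\leqslant b\qquad\mbox{for all }\theta\neq\bar\theta\mbox{ near }\bar\theta.
\end{equation}
Thus $\mathcal O$ is open and $\eta^*$ is continuous on it. By continuity, the same $a,b$ serve at all nearby points of the curve. The Dini derivatives of $\eta^*$ are therefore locally bounded, and (iii) follows.
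\end{proof}

\subsection{Bounds on the slope}

For $y\geqslant0$, introduce the increasing functions
$$
\mu_-(y):=\frac{y^3}{8(4+3y)},\qquad\mu_+(y):=2y(1+y).
$$

\begin{mylem}\label{lem-jordan}
Let $\Gamma,Y$ be self-adjoint operators on a real Hilbert space with $0\leqslant\Gamma\leqslant Y\leqslant yI$. Then, for every $q$,
$$
-\mu_-(y)\|q\|^2\leqslant2\langle q,\Gamma(I+Y)q\rangle\leqslant\mu_+(y)\|q\|^2.
$$
\end{mylem}

\begin{proof}
The upper bound follows from $\|\Gamma\|\leqslant y$ and $\|I+Y\|\leqslant1+y$. For the lower bound, put $k=1+\frac34y$ and $p=(I+Y)q$. Then
$$
4k\langle q,\Gamma p\rangle=\Gamma[kq+p]-\Gamma[kq-p]\geqslant-Y[kq-p]
=-\big\langle Y(\tfrac34yI-Y)^2q,q\big\rangle.
$$
For $0\leqslant s\leqslant y$,
$$
\frac{y^3}{16}-s\Big(\frac{3y}4-s\Big)^2=(y-s)\Big(s-\frac y4\Big)^2\geqslant0.
$$
By the spectral theorem, $2\langle q,\Gamma p\rangle\geqslant-\frac{y^3}{32k}\|q\|^2=-\mu_-(y)\|q\|^2$.
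\end{proof}

Define
\begin{equation}\label{y}
y(\theta,\eta):=\frac{\theta+\eta}{\theta_0-\theta}=\frac{\alpha_0(\alpha+\gamma)}{\gamma(\alpha-\alpha_0)},
\end{equation}
which is zero if $\theta_0=\infty$.

\begin{mythm}\label{thm-slope}
Let (A1)--(A4) hold.

(i) If $f_1=0$, then for all $(\theta,\eta)\in\cD$ and $v\in\cU_2$, with $y=y(\theta,\eta)$,
\begin{equation}\label{harnack}
-\mu_-(y)\,|\partial_\eta\Phi|\leqslant\partial_\theta\Phi\leqslant\mu_+(y)\,|\partial_\eta\Phi|.
\end{equation}

(ii) For any $f_1$ and any $\theta\in\mathcal O$, all Dini derivatives of $\eta^*$ at $\theta$ lie in $[-\mu_-(y),\mu_+(y)]$, where $y=y(\theta,\eta^*(\theta))$.
\end{mythm}

\begin{proof}
From $0\leqslant K\leqslant\theta_0^{-1}I$ we get $0\leqslant K_\theta\leqslant(\theta_0-\theta)^{-1}I$. By Lemma \ref{lem-dom}, the operators in (\ref{der2}) satisfy $0\leqslant\Gamma\leqslant Y\leqslant yI$. So (i) follows from Lemma \ref{lem-jordan}.

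Now apply (i) with $\xi=0$ and $\sigma=0$. For any $a>\mu_-(y)$ and $b>\mu_+(y)$, it gives (\ref{cone}) near $(\theta,\eta^*(\theta))$. Then (\ref{quot}) proves (ii).
\end{proof}

The lower bound gives an approximate form of the $H_\infty$ threshold property.

\begin{mycor}\label{cor}
Let (A1)--(A4) hold. Suppose that the game is well-posed at $(\theta,\eta)$ and that $y:=y(\theta,\eta)\leqslant26$. Then it is well-posed at every $(\theta',\eta')$ with
$$
0<\theta'\leqslant\theta,\qquad\eta'\geqslant\eta+\mu_-(y)(\theta-\theta').
$$
If $f_1=0$, then also $V(\theta',\eta')\leqslant V(\theta,\eta)$.
\end{mycor}

\begin{proof}
We have $y^3\leqslant26y^2\leqslant24y^2+52y\leqslant8(4+3y)(1+y)$, so $\mu:=\mu_-(y)\leqslant1+y$. By (\ref{y}), this implies $y(\theta-s,\eta+\mu s)\leqslant y$ for $0\leqslant s<\theta$. By (\ref{harnack}), $\Phi(\theta-s,\eta+\mu s;v)$ is then nonincreasing in $s$ when $f_1=0$. In particular, so is $H$. Both are also nonincreasing in $\eta$.
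\end{proof}

\begin{Remark}
For example, a game satisfying (A1)--(A4) that is well-posed at $\alpha=\gamma=3\alpha_0$ has $y=1$ and $\mu_-=1/56$ there. It is therefore well-posed for all $\alpha'\geqslant\alpha$ and $\gamma'\leqslant\frac{56}{57}\gamma$. At $\alpha=\gamma=11\alpha_0$ the factor is $\frac{4600}{4601}$. By Theorem \ref{thm-sharp} below, neither factor can be replaced by $1$.
\end{Remark}

\section{Existence sets of the robust Stackelberg equilibrium}

\subsection{An explicitly solvable class}

Consider the games with
\begin{equation}\label{class}
\left\{\begin{aligned}
&T=1,\quad A=C=Q=0,\quad B_2=0,\quad D_1=0,\quad f_1=0,\quad R_0=\hat R_0=I,\\
&G>0,\qquad B_1\mbox{ and }R_1>0\mbox{ constant}.
\end{aligned}\right.
\end{equation}
The bounded coefficients $D_2$, $\sigma$ and $R_2$ may depend on time. These games satisfy (A1)--(A4). By Jensen's inequality, $K[f]=\E\,G[\int_0^1f\dd t]\leqslant\|G\|\|f\|^2$, where $\|G\|$ is the largest eigenvalue. Equality holds for a suitable constant $f$, so $\theta_0=1/\|G\|$.

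Write $\tau=1-t$ and $N=B_1R_1^{-1}B_1^\top$. For real $\theta<\theta_0$ and $\eta>0$, define the positive definite matrices
$$
P_\theta(t):=\big(G^{-1}+\tau N-\tau\theta I\big)^{-1},\qquad\hat P(t):=\big(G^{-1}+\tau\eta I\big)^{-1},
$$
and, for $\zeta\in\R^n$,
\begin{equation}\label{psi}
\psi(t,\theta,\eta;\zeta):=\hat P\big[\zeta-\tau NP_\theta\zeta\big]+\tau N[P_\theta\zeta].
\end{equation}
The matrix $I-\tau NP_\theta=(G^{-1}-\tau\theta I)P_\theta$ is invertible. Hence $\psi>0$ for $\zeta\neq0$.

\begin{mylem}\label{lem-explicit}
Under (\ref{class}), there is a constant $c_0$, independent of $v$, such that
\begin{equation}\label{local}
\Phi(\theta,\eta;v)=c_0+\E\int_0^1\big\{R_2[v]+\psi(t,\theta,\eta;D_2v+\sigma)\big\}\dd t.
\end{equation}
Moreover,
\begin{equation}\label{psi2}
\psi(t,\theta,\eta;\zeta)=P_{-\eta}[\zeta]+\tau\big(N+\tau N\hat PN\big)\big[(P_\theta-P_{-\eta})\zeta\big].
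\end{equation}
\end{mylem}

\begin{proof}
Put $\zeta=D_2v+\sigma$ and
$$
p(t)=P_\theta(0)\xi+\int_0^tP_\theta\zeta\,\dd W,\qquad\bar u=-R_1^{-1}B_1^\top p,\qquad\bar f=\theta p.
$$
Integration by parts gives $\int_0^1p\,\dd t=P_\theta(0)\xi+\int_0^1\tau P_\theta\zeta\,\dd W$. Since $I-\tau(N-\theta I)P_\theta=G^{-1}P_\theta$, the state driven by $(\bar u,v,\bar f)$ satisfies $Gx(1)=p(1)$. Thus $p(t)=\E[Gx(1)\mid\mathcal F_t]$.

It follows that the gradients of $J-\theta^{-1}\|f\|^2$ in $u$ and in $f$ at $(\bar u,\bar f)$ are $2(R_1\bar u+B_1^\top p)=0$ and $2(p-\theta^{-1}\bar f)=0$. This functional is convex in $u$ and concave in $f$. So $(\bar u,\bar f)$ is a saddle point, and $\bar u=u_\theta(v)$. By It\^o's isometry,
$$
\E\int_0^1R_1[\bar u]\dd t=N[P_\theta(0)\xi]+\E\int_0^1\tau N[P_\theta\zeta]\dd t.
$$

The terminal state driven by $(\bar u,v,f_2)$ equals $\chi(1)$, where
$$
\dd\chi=f_2\,\dd t+z\,\dd W,\qquad z=(I-\tau NP_\theta)\zeta,\qquad\chi(0)=(I-NP_\theta(0))\xi.
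$$
Since $\frac{\dd}{\dd t}\hat P=\eta\hat P^2$ and $\hat P(1)=G$, It\^o's formula gives
$$
\E\,G[\chi(1)]+\eta^{-1}\|f_2\|^2=\hat P(0)[\chi(0)]+\E\int_0^1\big(\hat P[z]+\eta^{-1}|f_2+\eta\hat P\chi|^2\big)\dd t.
$$
The minimum is attained by the feedback $f_2=-\eta\hat P\chi$. This proves (\ref{local}).

For (\ref{psi2}), fix $t$ and $\zeta\in\R^n$. The function $w\mapsto\hat P[\zeta-\tau Nw]+\tau N[w]$ has quadratic part $\tau(N+\tau N\hat PN)[w]$. At $w=P_{-\eta}\zeta$ we have $\zeta-\tau Nw=\hat P^{-1}w$. So the function is stationary there, with value $P_{-\eta}[\zeta]$. Expand it about this point and evaluate at $w=P_\theta\zeta$.
\end{proof}

\begin{mylem}\label{lem-realize}
Fix $G,B_1,R_1$ as in (\ref{class}), a point $(\bar\theta,\bar\eta)\in\cD$ and $q\in\R^n\setminus\{0\}$. Put $c=\bar\theta+\bar\eta$ and
\begin{equation}\label{matrices}
Z=G(I-\bar\theta G)^{-1},\quad X=B_1(R_1+B_1^\top ZB_1)^{-1}B_1^\top,\quad Y=cZ,\quad\Gamma=cZXZ.
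\end{equation}
There are coefficients $D_2$ and $R_2\ll0$, with $m_2=1$, for which $\eta^*$ is smooth near $\bar\theta$ and
$$
\eta^*(\bar\theta)=\bar\eta,\qquad(\eta^*)'(\bar\theta)=\frac{2\langle q,\Gamma(I+Y)q\rangle}{|q|^2}.
$$
\end{mylem}

\begin{proof}
For $d\in\R^n$, consider the static game with payoff $G[d+B_1u+f]+R_1[u]$ on $\R^{m_1}\times\R^n$ and Euclidean penalties. The follower's response is $u=-R_1^{-1}B_1^\top P_\theta(0)d$, and the leader's worst-case payoff is $\psi(0,\theta,\eta;d)$.

This game has $K=G$, $L=GB_1$ and $\cR=R_1+B_1^\top GB_1$. So at $(\bar\theta,\bar\eta)$ its operators $Y,\Gamma$ in (\ref{der2}) are those of (\ref{matrices}). The vector in (\ref{der2}) is $(I+\bar\eta G)^{-1}G(I-NP_{\bar\theta}(0))d$. This is an invertible linear function of $d$, and we choose $d$ so that it equals the given $q$. By Remark \ref{rem-static},
$$
\partial_\eta\psi=-|q|^2,\qquad\partial_\theta\psi=2\langle q,\Gamma(I+Y)q\rangle\qquad\mbox{at }(0,\bar\theta,\bar\eta;d).
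$$

Let $U\subset\cD$ be a compact neighbourhood of $(\bar\theta,\bar\eta)$, and let $k$ bound $|\partial_t\psi(\cdot\,;d)|$ on $[0,1]\times U$. Set
$$
D_2=d,\qquad R_2(t)=-\psi(0,\bar\theta,\bar\eta;d)-kt.
$$
By (\ref{local}), $H$ is multiplication by the continuous function $R_2(t)+\psi(t,\theta,\eta;d)$. For $(\theta,\eta)\in U$, this function is largest at $t=0$. Hence
$$
\cW\cap U=\{(\theta,\eta)\in U:\psi(0,\theta,\eta;d)<\psi(0,\bar\theta,\bar\eta;d)\}.
$$
The implicit function theorem and Theorem \ref{thm-curve}(i) complete the proof.
\end{proof}

\subsection{Sharpness, and the case of matched channels}

\begin{mythm}\label{thm-sharp}
Let $0<\bar\theta<\theta_0<\infty$, $\bar\eta>0$ and $y=(\bar\theta+\bar\eta)/(\theta_0-\bar\theta)$. Let $\mu$ be any nonzero number in $(-\mu_-(y),\mu_+(y))$. There is a game of the class (\ref{class}), with $n=2$, $m_1=m_2=1$ and the given $\theta_0$, whose critical curve passes through $(\bar\theta,\bar\eta)$ with slope $\mu$. In particular, both bounds in Theorem \ref{thm-slope} are best possible.
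\end{mythm}

\begin{proof}
Put $Y=\mathrm{diag}(y,y/4)$, $Z=Y/(\bar\theta+\bar\eta)$ and $G=Z(I+\bar\theta Z)^{-1}$. Then $\|G\|=1/\theta_0$. For a unit vector $e$ and $r>0$, take $B_1=Z^{-1/2}e$ and $R_1=r$. Formula (\ref{matrices}) gives $\Gamma=(1+r)^{-1}Y^{1/2}ee^\top Y^{1/2}$. Lemma \ref{lem-realize} therefore produces the slope
\begin{equation}\label{slope}
\frac{2\langle e,Y^{1/2}q\rangle\langle e,Y^{1/2}(I+Y)q\rangle}{(1+r)|q|^2}.
\end{equation}
For $e=q=(1,0)^\top$ this is $\mu_+(y)/(1+r)$.

Next take $q=(\sqrt{4+2y},\sqrt{8+7y})^\top$ and $e=(-q_1,q_2)^\top/|q|$. Then $|q|^2=3(4+3y)$ and
$$
\langle e,Y^{1/2}q\rangle=\frac{3y^{3/2}}{2|q|},\qquad
\langle e,Y^{1/2}(I+Y)q\rangle=-\frac{3y^{3/2}(4+3y)}{8|q|}.
$$
So (\ref{slope}) equals $-\mu_-(y)/(1+r)$. It remains to choose $r$.
\end{proof}

The next result shows that negative slopes can occur for every constant drift channel, except one that is matched to the disturbance.

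\begin{mythm}\label{thm-match}
Let $\hat R_0=R_0$, $D_1=0$ and $R_1\gg0$. Consider the condition
\begin{equation}\label{match}
B_1R_1^{-1}B_1^\top=\kappa R_0^{-1}\quad\mbox{for some constant }\kappa\geqslant0.
\end{equation}

(i) Let (A1)--(A3) and (\ref{match}) hold. For each $\gamma>\gamma_0$ there is $\alpha^*\in[\alpha_0,\infty]$ such that the game is well-posed exactly for $\alpha>\alpha^*$.

(ii) Let $B_1$, $R_1>0$ and $R_0>0$ be constant matrices for which (\ref{match}) fails. Then the other data can be chosen, with $T=1$, $Q=0$, $G>0$ and $R_2\ll0$, so that the following holds for some $\gamma>0$ and $\alpha_2>\alpha_1>\alpha_0$. The game is well-posed at $(\alpha_1,\gamma)$, and its value is $+\infty$ at $(\alpha_2,\gamma)$.
\end{mythm}

\begin{proof}
(i) Let $\cB:\cU_1\to\cH$ be multiplication by $B_1$. Its adjoint is multiplication by $B_1^\top R_0$, so (\ref{match}) reads $\cB R_1^{-1}\cB^*=\kappa I$. Since $D_1=0$, we have $J^0(u,0,f)=R_1[u]+K[\cB u+f]$. Consequently,
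$$
L=K\cB,\qquad\cR_\theta=R_1+\cB^*K_\theta\cB,\qquad\Gamma=(\theta+\eta)K_\theta XK_\theta,
$$
where $X=\cB\cR_\theta^{-1}\cB^*$. Multiply the middle identity by $\cB R_1^{-1}$ on the left and by $\cR_\theta^{-1}\cB^*$ on the right. This gives $\kappa I=X+\kappa K_\theta X$.

If $\kappa=0$, then $X=0$. Otherwise $K_\theta X$ is self-adjoint, so $X$ commutes with $K_\theta$. In both cases the positive semidefinite operators $\Gamma$ and $I+Y$ commute, and (\ref{der2}) gives $\partial_\theta H\geqslant0$. As $\cW$ is open, (i) follows.

(ii) After the change of state $x\mapsto R_0^{1/2}x$, we may assume that $R_0=I$ and that $N=B_1R_1^{-1}B_1^\top$ is not a multiple of $I$. Choose $w$ such that $w$ and $Nw$ are linearly independent. These vectors form an obtuse angle in some inner product. That is, $\langle Nw,Z_0w\rangle<0$ for some matrix $Z_0>0$.

Take $\bar\theta=1$, $Z=\varepsilon Z_0$ and $G=Z(I+Z)^{-1}$, so that $\|G\|<1$. In (\ref{matrices}), $X\to N$ as $\varepsilon\to0$. Fix $\varepsilon>0$ with $\langle w,XZw\rangle<0$. For $q=Z^{-1}w$,
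$$
\langle q,\Gamma(I+Y)q\rangle=c\,X[w]+c^2\langle w,XZw\rangle,
$$
which is negative when $c=1+\bar\eta$ is large. By Lemma \ref{lem-realize}, we get a game whose critical curve has negative slope at $(1,\bar\eta)$. By Theorem \ref{thm-curve}, at $\eta=\bar\eta$ it is well-posed for $\theta$ slightly above $1$, and has infinite value for $\theta$ slightly below $1$.
\end{proof}

\subsection{Classification of the existence sets}

Theorem \ref{thm-curve} leaves open what happens on the critical curve. Fix $\gamma>\gamma_0$ and $(\xi,\sigma,f_1)$, and put
$$
\mathcal E:=\{\alpha>\alpha_0:\mbox{a robust Stackelberg equilibrium exists}\},\qquad
\mathcal V:=\{\alpha>\alpha_0:V<\infty\}.
$$
Recall that an $F_\sigma$ set is a countable union of closed sets, and a $G_\delta$ set is a countable intersection of open sets.

\begin{mylem}\label{lem-cover}
Let $\mathcal N\subset(0,1)$ be a $G_\delta$ set. There is an at most countable family of pairs $(a_j,\ell_j)\in(0,1)^2$, with $\sum_j\ell_j^2\leqslant1$, such that:

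(a) if $\theta\in\mathcal N$, then $|\theta-a_j|\leqslant\ell_j$ for infinitely many $j$;

(b) if $\theta\in(0,1)\setminus\mathcal N$, then $\sum_j\ell_j^2\big((\theta-a_j)^2+\ell_j^2\big)^{-2}<\infty$.
\end{mylem}

\begin{proof}
Write $\mathcal N=\bigcap_{k\geqslant1}O_k$ with decreasing open sets $O_k\subset(0,1)$. Write $O_k$ as a union of nondegenerate compact intervals with disjoint interiors, locally finite in $O_k$. After cutting each interval into finitely many pieces, we may assume that each interval $I$ has length
$$
\ell_I\leqslant2^{-k}\mathrm{dist}(I,\R\setminus O_k)^4.
$$
Let $(a_j,\ell_j)$ list the midpoints and lengths of the intervals at all levels $k$. At level $k$ we have $\sum\ell_I\leqslant1$, and so $\sum\ell_I^2\leqslant2^{-k}$. A point of $\mathcal N$ lies in an interval of every level, which gives (a).

If $\theta\notin O_k$, level $k$ contributes at most $\sum2^{-k}\ell_I\leqslant2^{-k}$ to the sum in (b). If $\theta\in O_k$, all but finitely many intervals of that level avoid a fixed neighbourhood of $\theta$, so the contribution is finite. A point outside $\mathcal N$ belongs to only finitely many $O_k$. This proves (b).
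\end{proof}

\begin{mythm}\label{thm-sets}
(i) Under (A1)--(A3), $\mathcal E$ and $\mathcal V$ are $F_\sigma$ sets, and $\mathcal E\subset\mathcal V$.

(ii) Conversely, let $\alpha_0,\gamma>0$, and let $E\subset F\subset(\alpha_0,\infty)$ be $F_\sigma$ sets. There is a game satisfying (A1)--(A3), with disturbance gain $\alpha_0$, with $\gamma_0=0$, and with
$$
n=2,\quad m_1=m_2=1,\quad Q=0,\quad G>0,\quad R_1=1,\quad R_2\ll0,
$$
for which $\mathcal E=E$ and $\mathcal V=F$ at the given $\gamma$, for every initial state. The leader's functional in this game is strictly concave for every $\alpha>\alpha_0$.
\end{mythm}

\begin{proof}
(i) The inclusion is clear. The set $\mathcal V$ is the union over $k\in\mathbb N$ of the relatively closed sets $\{\alpha:\Phi(v)\leqslant k\mbox{ for all }v\}$. By (\ref{Phi}), $\mathcal E$ is the union of the sets
$$
\{\alpha:H\leqslant0,\mbox{ and }Hv+h=0\mbox{ for some }\|v\|\leqslant k\}.
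$$
These are relatively closed, because balls in $\cU_2$ are weakly compact and $H,h$ are norm continuous in $\alpha$.

(ii) Take $R_0=(2/\alpha_0)I$ and $\hat R_0=(2/\gamma)I$. The two penalties are then those of the case $R_0=\hat R_0=I$ with $\theta=\alpha_0/\alpha$ and $\eta=1$. We may therefore work in the class (\ref{class}) with $\theta_0=\eta=1$, and regard $E\subset F$ as $F_\sigma$ sets of parameters $\theta\in(0,1)$. Choose
$$
G=\mathrm{diag}(1,\tfrac12),\qquad B_1=b:=(1,1)^\top,\qquad R_1=1.
$$

{\it Step 1: a direction that is most profitable at one prescribed value of $\theta$.} Let $\tau=1-t\in[\frac1{16},\frac18]$ and $a\in[0,1]$. For $\theta\in[-1,1]$, the matrix $P_\theta(t)$ is well defined, and
$$
\Delta(\theta):=\det P_\theta^{-1}=(1+\tau-\tau\theta)(2+\tau-\tau\theta)-\tau^2\in[\tfrac74,3],\qquad
b^\top P_\theta=\frac{(2-\tau\theta,\ 1-\tau\theta)}{\Delta(\theta)}.
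$$
Set $d(t,a):=\big(\tau-(1-\tau a)^2,\ \tau+(2-\tau a)^2\big)^\top$. Expanding both sides shows that
$$
b^\top P_\theta\,d(t,a)=1-\omega(\theta),\qquad\omega(\theta):=\frac{\tau^2(\theta-a)^2}{\Delta(\theta)}.
$$
Let $\varphi(t,a,\theta):=\psi(t,\theta,1;d(t,a))$. For these $\tau$, the matrix $G^{-1}-\tau\theta I$ is positive definite up to $\theta=1$. So $\varphi$ is continuous and positive on the compact set where $\tau\in[\frac1{16},\frac18]$ and $a,\theta\in[0,1]$. It therefore lies between two positive constants. By (\ref{psi2}),
$$
\varphi(t,a,a)-\varphi(t,a,\theta)=\tau\big(1+\tau\hat P[b]\big)\,\omega(\theta)\big(2\omega(-1)-\omega(\theta)\big).
$$
Here $2\omega(-1)-\omega(\theta)\geqslant(\frac23-\frac47)\tau^2>0$. Hence there are absolute constants $c_1,c_2>0$ with
\begin{equation}\label{bump}
c_1(\theta-a)^2\leqslant\varphi(t,a,a)-\varphi(t,a,\theta)\leqslant c_2(\theta-a)^2,\qquad a,\theta\in[0,1].
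\end{equation}

{\it Step 2: two series.} Apply Lemma \ref{lem-cover} to $(0,1)\setminus F$ and to $(0,1)\setminus E$, with disjoint index sets $\mathcal I_F$ and $\mathcal I_E$. Put $w_j=\ell_j^2$ for $j\in\mathcal I_F$ and $w_j=\ell_j^4$ for $j\in\mathcal I_E$. Then $\sum_jw_j\leqslant2$. Define
$$
r_j(\theta):=(\theta-a_j)^2+\ell_j^2\in[\ell_j^2,2],\qquad
\Sigma_i(\theta):=\sum_{j\in\mathcal I_F\cup\mathcal I_E}\frac{w_j}{r_j(\theta)^i},\quad i=1,2.
$$
We claim that
\begin{equation}\label{series}
\Sigma_1(\theta)<\infty\iff\theta\in F,\qquad\qquad\Sigma_2(\theta)<\infty\iff\theta\in E.
\end{equation}
If $\theta\notin F$, then by (a) infinitely many terms of $\Sigma_1$ are at least $\frac12$. If $\theta\notin E$, then infinitely many terms of $\Sigma_2$ are at least $\frac14$.

If $\theta\in F$, the part of $\Sigma_1$ over $\mathcal I_F$ converges by (b) and $r_j\leqslant2$, while the part over $\mathcal I_E$ is at most $\sum\ell_j^2$. If $\theta\in E$, then (b) applies to both families. As $w_j\leqslant\ell_j^2$, the series $\Sigma_2$ converges. This proves (\ref{series}).

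{\it Step 3: the game.} Choose disjoint intervals $T_j\subset[\frac78,\frac{15}{16}]$ of lengths $w_j/32$. On $T_j$, set
\begin{equation}\label{coef}
D_2(t)=\sigma(t)=d(t,a_j),\qquad R_2(t)=-\varphi(t,a_j,a_j)-\ell_j^2.
\end{equation}
Elsewhere set $D_2=\sigma=0$ and $R_2=-1$. These coefficients are bounded, and $R_2\ll0$.

Outside the intervals $T_j$, the integrand of (\ref{local}) is $-v^2$. On $T_j$ it is
$$
-\rho v^2+2\varphi v+\varphi,\qquad\mbox{where }\varphi=\varphi(t,a_j,\theta),\quad\rho=-R_2-\varphi.
$$
By (\ref{bump}), $\rho/r_j(\theta)$ lies between two positive absolute constants. In particular $\rho>0$, and $\Phi$ is strictly concave.

The pointwise maximizer is $v^\circ=\varphi/\rho$ on $\bigcup_jT_j$, and zero elsewhere. Its restrictions to finite unions of the $T_j$ are admissible, so
$$
V=c_0+\sum_j\int_{T_j}\Big(\varphi+\frac{\varphi^2}{\rho}\Big)\dd t.
$$
This is finite if and only if $\Sigma_1(\theta)<\infty$. By the first-order condition, a maximizer must equal $v^\circ$. So one exists if and only if $v^\circ$ is square integrable, that is, if and only if $\Sigma_2(\theta)<\infty$. Only $c_0$ depends on $\xi$, and (\ref{series}) completes the proof.
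\end{proof}

We close the section with two examples.

\begin{Example}
Take $E=F=\mathbb Q\cap(\alpha_0,\infty)$. The resulting game has a unique robust Stackelberg equilibrium for each rational $\alpha>\alpha_0$, and infinite value for each irrational $\alpha>\alpha_0$. With $F=(\alpha_0,\infty)$ instead, the value is always finite, but it is attained only for rational $\alpha$.

No game satisfying (A1)--(A3) has an equilibrium exactly for the irrational $\alpha>\alpha_0$. Indeed, by Baire's theorem these numbers do not form an $F_\sigma$ set.
\end{Example}

\begin{Example}
The previous example relies on exact tuning, but any finite number of alternations is stable. Fix $0<a_1<\dots<a_k<1$. Use $k$ intervals $T_j$ in (\ref{coef}), and replace $-\ell_j^2$ there by a small $\varepsilon>0$.

By (\ref{bump}), the value is infinite if $|\theta-a_j|<\sqrt{\varepsilon/c_2}$ for some $j$. The game is well-posed if $|\theta-a_j|>\sqrt{\varepsilon/c_1}$ for all $j$. Thus well-posedness and infinite value alternate along $2k+1$ increasing values of $\alpha$. Both $H\ll0$ and $H\not\leqslant0$ are open conditions in the operator norm. So the alternation survives small changes of $\gamma$ and small $L^\infty$ changes of the coefficients.
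\end{Example}

\section{Conclusion}

When both players of a zero-sum SLQ Stackelberg game guard against their own disturbance, well-posedness is governed by a curve in the plane of the attenuation parameters. It is monotone in the leader's parameter, but in general not in the follower's. Under (A4), the sharp bounds (\ref{intro}) measure how far monotonicity can fail. For a fixed parameter of the leader, the existence set can be any $F_\sigma$ set.

We have not determined the sharp slopes for indefinite weights or for penalty weights that are not proportional. Theorem \ref{thm-sets} uses time-dependent coefficients, and the existence sets of time-invariant games remain to be classified.

\end{document}
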